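\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\qu}{\mathbf{q}_{\mathrm{unif}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pois}{\mathrm{Poi}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}

\title{Second-Order and Exact Minimax Risk for Multinomial Uniformity Testing via a Conditional Edgeworth Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

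\begin{document}
\maketitle

\begin{abstract}
Consider testing whether $n$ observations on $N$ categories are uniform, against alternatives at $\ell_p$ distance at least $\epsilon$, where $p\le2$. Kipnis showed that for $n=O(N)$ and $N=o(n^2)$ the minimax risk is at least $2\Phi(-u/2)-o(1)$, when $u=\epsilon^2nN^{3/2-2/p}/\sqrt2$ is of constant order. We prove that it equals
$2\Phi(-u/2)+\frac14u^2\varphi(u/2)\kappa+O(\kappa^2)$, where $\kappa=\sqrt{2N}/n+\sqrt{8/N}$, uniformly in the ratio $n/N$. For $p\le1$ and small $\kappa$ we also obtain identities with no error term. The minimax risk is exactly the Bayes risk of a mixture of two adjacent two-level priors, and when $n\gtrsim N^{3/2}$ we find the exact minimax test, away from ties. In particular, for total variation, even $N$ and bounded $n\epsilon^3$, Paninski's prior is exactly least favorable below the threshold $n\epsilon^3=2/3$ and is not above it.
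\end{abstract}

\section{Problem setup}

We observe the counts $(O_1,\ldots,O_N)\sim\mathrm{Mult}(n,\q)$, whose law and expectation are written $\Pp_\q$ and $\E_\q$. The subscript $0$ refers to the null hypothesis $\qu=(1/N,\ldots,1/N)$. The alternative is
\[
A_N(\epsilon,p):=\Big\{\q\in[0,1]^N:\ \textstyle\sum_iq_i=1,\ \|\q-\qu\|_p\ge\epsilon\Big\}.
\]
A test $\psi$ assigns a rejection probability in $[0,1]$ to each count vector. Lower bounds for such tests hold in particular for non-randomized ones. The minimax risk and the minimax Type II error at level $\alpha$ are
\[
R^*:=\inf_\psi\Big\{\E_0\psi+\sup_{\q\in A_N(\epsilon,p)}\E_\q(1-\psi)\Big\},\qquad
\beta^*(\alpha):=\inf_{\psi:\,\E_0\psi\le\alpha}\ \sup_{\q\in A_N(\epsilon,p)}\E_\q(1-\psi).
\]
A prior $\pi$ on $\q$ has likelihood ratio $L_\pi=\int\prod_i(Nq_i)^{O_i}\dd\pi$ and Bayes risk $\rho^*(\pi):=\E_0\min(1,L_\pi)$. Its Bayes tests are those equal to $1$ on $\{L_\pi>1\}$ and to $0$ on $\{L_\pi<1\}$. If $\pi$ is supported on $A_N(\epsilon,p)$, then $\rho^*(\pi)\le R^*$. We call $\pi$ \emph{least favorable} only when equality holds exactly.

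\section{Main results}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\[
s:=\epsilon N^{1-1/p},\qquad u:=\frac{ns^2}{\sqrt{2N}},\qquad \kappa:=\frac{\sqrt{2N}}n+\sqrt{\frac8N}.
\]
Here $u$ is the signal-to-noise ratio, and $\kappa\to0$ exactly when $N\to\infty$ and $N=o(n^2)$. Throughout, $K\ge3$ is an arbitrary fixed number and
\begin{equation}\label{eq:regime}
1/K\le u\le K,\qquad \kappa\le\kappa_0,
\end{equation}
where $\kappa_0>0$ is a sufficiently small constant.

The order of the critical separation for $p=1$ goes back to Paninski \cite{Pan}. Ermakov \cite{Erm} proved first-order minimaxity of the chi-squared test against $\ell_2$ alternatives, and sharp constants for vanishing error probabilities were studied in \cite{HM,GP}. For $p\le2$ and $u\to u^*$, Kipnis \cite{Kip1} found the limiting risk $2\Phi(-u^*/2)$ under Poisson sampling. In \cite[Thm.~2.1]{Kip2} he gave the multinomial bound $\liminf R^*\ge2\Phi(-u^*/2)$ for $N=o(n^2)$ and $n=O(N)$. Our first result removes the last condition and determines the next term of the risk.

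\begin{thm}\label{thm:main}
There are $\kappa_0>0$ and $C<\infty$, depending only on $K$, such that under \eqref{eq:regime} and for all $0<p\le2$,
\begin{equation}\label{eq:main}
\Big|R^*-2\Phi(-u/2)-\frac{u^2}4\varphi(u/2)\,\kappa\Big|\le C\kappa^2 .
\end{equation}
Moreover, for $|z|\le K$,
\begin{equation}\label{eq:roc}
|\beta^*(\Phi(-z))-B(z)|\le C\kappa^2,\qquad B(z):=\Phi(z-u)+\frac{u(2u-z)}6\varphi(z-u)\,\kappa .
\end{equation}
The lower bounds on $R^*$ and $\beta^*$ hold for every $p>0$.
\end{thm}

Thus $R^*$ is strictly larger than $2\Phi(-u/2)$ for small $\kappa$, and for $p\le 2$ the gap has exact order $\sqrt N/n+1/\sqrt N$. We can rewrite \eqref{eq:main} as $R^*=2\Phi(-\frac u2(1-\frac{u\kappa}4))+O(\kappa^2)$. Since $u\kappa=s^2+u\sqrt{8/N}$ and $R^*$ is nonincreasing in $n$, this gives:

\begin{cor}
Fix $u_0>0$ and $0<p\le2$. As $N\to\infty$ and $s\to0$, the least $n$ for which $R^*\le2\Phi(-u_0/2)$ is
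\[
\frac{u_0\sqrt{2N}}{s^2}\Big(1+\frac{s^2}4+\frac{u_0}{\sqrt{2N}}+O\big(s^4+N^{-1}\big)\Big).
\]
\end{cor}

For $p\le1$, which includes total variation, the error term can be removed. Let $\q^{(k)}$ be the vector with sum one and $\|\q^{(k)}-\qu\|_p=\epsilon$ whose first $k$ entries share a value above $1/N$ and whose other entries share a value below $1/N$. Let $\pi_k$ be the law of a uniformly random permutation of $\q^{(k)}$. For $p=1$, $\pi_{N/2}$ is the permutation-invariant form of Paninski's prior, with entries $(1\pm\epsilon)/N$.

\begin{thm}\label{thm:exact}
Let $0<p\le1$. There are $\kappa_0>0$ and $C<\infty$, depending only on $K$ and $p$, such that the following hold under \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] For some integer $k$ with $|k-N/2|\le CN\kappa$ and some $t\in[0,1]$,
\[
R^*=\rho^*\big(t\pi_k+(1-t)\pi_{k+1}\big).
\]
\item[(b)] Suppose also that $ns^3\le K$. Let $k$ be an integer with $|k-N/2|\le K$, and put
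\[
k^\circ:=\frac N2-\frac{3ns^3}{4(2-p)}.
\]
If $|k-k^\circ|\le\frac12-\frac1K$, then $R^*=\rho^*(\pi_k)$ and the test $\one\{L_{\pi_k}>1\}$ is minimax. If $|k-k^\circ|\ge\frac12+\frac1K$, then $R^*>\rho^*(\pi_k)$.
\end{enumerate}
\end{thm}

\begin{cor}
Let $p=1$, let $N\to\infty$ through even values, and suppose that $u\to u^*\in(0,\infty)$ and $n\epsilon^3\to\gamma<\infty$. If $\gamma<2/3$, then $R^*=\rho^*(\pi_{N/2})$ for all large $N$. If $\gamma>2/3$, then $R^*>\rho^*(\pi_{N/2})$ for all large $N$.
\end{cor}

Part (a) covers the entire range of $(n,N)$ in \cite{Kip2}. The extra condition in (b) amounts to $n\gtrsim N^{3/2}$; outside this range we do not have a formula for $k$ and $t$. The closest earlier result is that of Diakonikolas, Gouleakis, Peebles and Price \cite{DGPP}, who showed by majorization that, for $p=1$, the worst alternative for a symmetric convex statistic is some $\q^{(k)}$. We use their reduction. What remains is to choose among the values of $k$, and near the optimum the powers at neighboring values differ by only $O(N^{-2})$.

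Both theorems rely on a refinement of the conditional central limit approach of \cite{Kip2}. Let $\zeta$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It is symmetric, its variance is finite, and its characteristic function vanishes outside $[-1,1]$.

\begin{thm}\label{thm:edge}
Let $\tO_i\sim\Pois(\mu_i)$ be independent, with $\sum_i\mu_i=n$, and put $V_i=(\tO_i-\mu_i)/\sqrt n$. Let $Y_i$ be a centered function of $\tO_i$, and assume
\[
\sum_i\E Y_i^2=1,\qquad\sum_i\E(Y_i^4+V_i^4)\le\ell^2,\qquad\Big|\sum_i\E Y_iV_i\Big|\le\ell .
\]
Let $U$ be distributed as $\sum_iY_i$ given $\Scal_n:=\{\sum_i\tO_i=n\}$, and define
\[
k_1=-\frac12\sum_i\E Y_iV_i^2,\quad k_3=\sum_i\E Y_i^3,\quad
\Ecal(x)=\Phi(x)-\varphi(x)\Big(k_1+\frac{k_3}6(x^2-1)\Big).
\]
There are positive absolute constants $c_0,C_0,C$ such that, if $\ell\le c_0$:
\begin{enumerate}
\item[(a)] $\sup_x|\Pp(U\le x)-\Phi(x)|\le C\ell$;
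\item[(b)] $\sup_x|\Pp(U+h\zeta\le x)-\Ecal(x)|\le Ch^2$ for every $h\ge C_0\ell$;
\item[(c)] $|\E G(U)-\int G\dd\Ecal|\le C\ell^2(\|G'\|_1+\mathrm{TV}(G'))$ for every absolutely continuous $G$ whose derivative is integrable and has finite total variation $\mathrm{TV}(G')$.
\end{enumerate}
\end{thm}

Expansions of this form, and the inversion method behind them, are well known in urn models \cite{Holst,MJM}. They have been used to compare particular tests at second order; see \cite{Mir}. We include a proof because the minimax problem needs a version that is uniform in the rates and has no lattice or Cram\'er condition.

\section{Preliminaries}

Lemmas that are not proved in this section are proved in Section~\ref{sec:tech}. The constants $c,C$ and those in $O(\cdot)$ depend only on $K$, and also on $p$ in the arguments for Theorem~\ref{thm:exact}. Terms $o(1)$ vanish uniformly as $\kappa\to0$. Put
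\[
\lambda=n/N,\qquad\sigma=\lambda\sqrt{2N},\qquad\tau=\lambda s^2=u\sqrt{2/N}.
\]
We often use that $\kappa=(2+4\lambda)/\sigma$, $s^2=2u/\sigma$ and $1/n+1/N\le\kappa^2$.

\subsection{The Poisson model}

If $\mu_i=nq_i$, the Poisson counts $\tO_i$ have law $\Pp_\q$ given $\Scal_n$. An expectation without subscript is unconditioned.

\begin{lem}\label{lem:halves}
If $\max_i\mu_i\le n/2$, the categories split into two groups such that the law of the counts in either group given $\Scal_n$ has density at most $C$ with respect to their unconditioned law. Hence, for centered functions $Y_i$ of $\tO_i$ and $j\ge1$,
$\E[|\sum_iY_i|^j\mid\Scal_n]\le C_j\E|\sum_iY_i|^j$.
\end{lem}

\begin{proof}
Choose groups of total rate at least $n/4$ each. The density is a point probability of the other group's total, which is at most $C/\sqrt n$, divided by $\Pp(\Scal_n)\ge c/\sqrt n$. For the last claim, treat the two groups separately and apply Jensen's inequality.
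\end{proof}

The Charlier polynomials are defined by $e_a(x;\mu):=e^{-\mu a}(1+a)^x=\sum_ka^k\Ch_k(x;\mu)/k!$. Thus $\Ch_1=x-\mu$ and $\Ch_2=(x-\mu)^2-x$. For $X\sim\Pois(\mu)$,
\begin{equation}\label{eq:gen}
\E\prod_{j=1}^me_{a_j}(X;\mu)=\exp\Big(\mu\sum_{A\subset\{1,\ldots,m\},\,|A|\ge2}\ \prod_{j\in A}a_j\Big).
\end{equation}
Comparing coefficients shows that the $\Ch_k=\Ch_k(X;\mu)$ are orthogonal and that, for $k\ge1$,
\begin{equation}\label{eq:mom}
\begin{gathered}
\E\Ch_k^2=k!\,\mu^k,\qquad\E\Ch_k^4\le C_k(\mu^k+\mu^{2k}),\\
\E\Ch_2^3=4\mu^2+8\mu^3,\quad\E\Ch_2^2\Ch_1=4\mu^2,\quad\E\Ch_2\Ch_1^2=2\mu^2,\quad\E\Ch_1^3=\mu .
\end{gathered}
\end{equation}
In particular, $\sum_i\Ch_2(\tO_i;\lambda)$ has variance $\sigma^2$ and skewness $\kappa$ under the null. We shall compare third moments by the Cauchy--Schwarz inequality: if $\sum_i\E(Y_i^4+Y_i'^4+V_i^4)=O(\ell^2)$, then
\begin{equation}\label{eq:stab}
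\Big|\sum_i\E(Y_i^3-Y_i'^3)\Big|+\Big|\sum_i\E(Y_i-Y_i')V_i^2\Big|\le C\ell\Big(\sum_i\E(Y_i-Y'_i)^2\Big)^{1/2}.
\end{equation}

\subsection{Two-level priors}

Let $\xi_k=2k/N-1$ and $\Xi=\{\xi_0,\ldots,\xi_N\}$. For $\xi\in\Xi$ and $0\le b\le10$, let $\pi_{\xi,b}$ be the law of the vector
\[
q_i=\frac{1+bs(\eta_i-\xi)}N,\qquad\eta\text{ uniform on }\Big\{\eta\in\{\pm1\}^N:\ \bar\eta:=\frac1N\sum_i\eta_i=\xi\Big\}.
\]
Its entries are positive, since $s$ is small. Write $L_{\xi,b}$ for its likelihood ratio. The next lemma says that the power of \emph{every} test is a smooth function of $(\xi,b)$, up to a negligible error.

\begin{lem}\label{lem:smooth}
We have $\E_0L_{\xi,b}^2\le C$. For each test $\psi$ there is a polynomial $F$ with
\[
\E_0[\psi L_{\xi,b}]=F(\xi,b)+O(N^{-3}),\qquad\xi\in\Xi,\quad0\le b\le10,
\]
whose partial derivatives of order $j$ are bounded on $[-1,1]\times[0,10]$ by constants $C_j$ that do not depend on $\psi,n,N$.
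\end{lem}

The proof passes from a grid to an interval by Markov's polynomial inequality. This device is due to \cite{EZ,RC}, and its use here is in the spirit of the polynomial method of \cite{CGTV}.

\subsection{The product prior and its likelihood ratio}

Following \cite{Kip1,Kip2}, take independent Poisson rates $\lambda(1\pm s)$ with fair signs, and condition on $\Scal_n$. The likelihood ratio is
\[
L^*=\frac{\prod_ig(O_i)}{\E\,\omega(\bar\eta)},\qquad g=\frac{e_s(\cdot\,;\lambda)+e_{-s}(\cdot\,;\lambda)}2,\qquad\omega(\xi)=e^{-ns\xi}(1+s\xi)^n,
\]
where now $\eta$ is uniform on all of $\{\pm1\}^N$. Normalizing a rate vector can move it closer to $\qu$, so this mixture need not be supported on $A_N(\epsilon,p)$. The following lemma deals with that point.

\begin{lem}\label{lem:transfer}
We have $\E\,\omega(\bar\eta)=1-\tau/2+O(1/N)$. If $|\xi|+|b-1|=O(1/N)$, then $\E_0|L^*-L_{\xi,b}|=O(1/N)$.
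\end{lem}

\begin{proof}
The first claim follows from $\omega(\xi)=1-ns^2\xi^2/2+O(ns^3|\xi|^3+n^2s^4\xi^4)$ and $ns^2=O(\sqrt N)$. Expanding the product gives $\prod_ig(O_i)=\E_\eta[\omega(\bar\eta)L_{\bar\eta,1/(1+s\bar\eta)}]$. Since $0\le1-\omega(\xi)\le ns^2\xi^2$, both $\E[\omega(\bar\eta)\bar\eta]$ and $\E[\omega(\bar\eta)\bar\eta^2]$ are $O(1/N)$. Lemma~\ref{lem:smooth} and Taylor's formula therefore give $\E_0[\psi L^*]=F(0,1)+O(1/N)=\E_0[\psi L_{\xi,b}]+O(1/N)$, uniformly in $\psi$.
\end{proof}

\begin{lem}\label{lem:bayes}
For $|z|\le K$ and $\gamma=e^{uz-u^2/2}$,
\[
\E_0\min(\gamma,L^*)=\gamma\Phi(-z)+B(z)+O(\kappa^2).
\]
Also, $\Pp_0(|L^*-1|\le\kappa)\le C\kappa$.
\end{lem}

\subsection{A corrected chi-squared test}

For an alternative $\q$, put
\[
d_i=nq_i-\lambda,\qquad D_j=\sum_id_i^j,\qquad M=D_2/\sigma,\qquad J=D_3/\sigma^2,\qquad H=D_4/\sigma^2 .
\]
Note that $D_1=0$. For $p\le2$, the power mean inequality gives $M\ge u$ on $A_N(\epsilon,p)$. Given $|z|\le K$, define
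\begin{equation}\label{eq:T}
T=\sum_iw(O_i),\qquad w(x)=\frac{\Ch_2(x;\lambda)}\sigma+\frac{2(u-z)\Ch_3(x;\lambda)+\Ch_4(x;\lambda)}{\sigma^2}.
\end{equation}
The variance of the quadratic part depends on $J$, and the cubic term offsets the effect of this on the power. The quartic term gains enough power against concentrated alternatives to absorb the remainder in Theorem~\ref{thm:edge}. Let $\psi_z$ reject when $\max_iO_i>n/4$ or
\[
T+h\zeta>z^\circ:=z-\frac1{\sqrt{2N}}+\frac\kappa6(z^2-1).
\]

\begin{lem}\label{lem:test}
If $h$ is a suitable constant multiple of $\kappa$, then:
\begin{enumerate}
\item[(i)] $\E_0\psi_z=\Phi(-z)+O(\kappa^2)$;
\item[(ii)] $\E_\q(1-\psi_z)\le B(z)-c\min(M-u,1)+C\kappa^2$ whenever $M\ge u$;
\item[(iii)] $\E_\q\psi_z=\Phi(M-z)+O(\kappa)$ whenever $\max_i|Nq_i-1|\le20s$.
\end{enumerate}
\end{lem}

\subsection{The power of Bayes tests}

In this subsection $p\le1$. We have $\pi_k=\pi_{\xi_k,b(\xi_k)}$, and $M=u\,r(\xi_k)$ at $\q^{(k)}$, where
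\[
b(\xi)=\Big(\frac{1+\xi}2(1-\xi)^p+\frac{1-\xi}2(1+\xi)^p\Big)^{-1/p},\qquad r(\xi)=b(\xi)^2(1-\xi^2).
\]
The power mean inequality and a Taylor expansion give
\begin{equation}\label{eq:r}
\frac1{1-\xi^2}\le b(\xi)\le\frac1{1-|\xi|},\qquad r(\xi)\ge1+\xi^2,\qquad r(\xi)=1+(2-p)\xi^2+O(\xi^4)\ \text{ near }0.
\end{equation}
Let $\xi_*$ be the least point of $\Xi\cap[4/5,1]$, and let $\Kcal=\{k:|\xi_k|\le\xi_*\}$. Call a test $\psi$ \emph{regular} if it is permutation invariant, is a Bayes test for a mixture of the $\pi_k$, $k\in\Kcal$, and satisfies
\begin{equation}\label{eq:near}
\E_0\psi+\E_0[(1-\psi)L^*]\le\E_0\min(1,L^*)+O(\kappa^2).
\end{equation}
For such a test write $\Pi_k=\E_{\q^{(k)}}\psi$ and $f(\xi)=F(\xi,b(\xi))$, with $F$ from Lemma~\ref{lem:smooth}. Then $\Pi_k=f(\xi_k)+O(N^{-3})$ for $k\in\Kcal$.

\begin{lem}\label{lem:regular}
Let $\psi$ be regular.
\begin{enumerate}
\item[(i)] $\E_0[\psi L_{\xi,b}]=\Phi(ub^2(1-\xi^2)-u/2)+O(\sqrt\kappa)$.
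\item[(ii)] $f''(\xi)=2(2-p)u\varphi(u/2)+O(|\xi|)+o(1)$. The sequence $\Pi_k$ is strictly convex on a range $|\xi_k|\le c$ that contains all its minimizers over $\Kcal$.
\item[(iii)] $\inf_{\q\in A_N(\epsilon,p)}\E_\q\psi=\min_{k\in\Kcal}\Pi_k$.
\end{enumerate}
\end{lem}

If $|k-N/2|\le K$, every permutation-invariant Bayes test for $\pi_k$ is regular, by Lemma~\ref{lem:transfer}. To locate its worst alternative we need $f'(0)$ to within $o(1/N)$.

\begin{lem}\label{lem:slope}
If $ns^3\le K$, $|k-N/2|\le K$, and $\psi$ is a permutation-invariant Bayes test for $\pi_k$, then
$f'(0)=3u\varphi(u/2)\,ns^3/N+O(N^{-11/10})$.
\end{lem}

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $\xi=\xi_{\lfloor N/2\rfloor}$ and $b=1/(1-|\xi|)$. Under $\pi_{\xi,b}$ we have $|Nq_i-1|\ge s$ for all $i$, so this prior is supported on $A_N(\epsilon,p)$ for every $p$. By Lemmas~\ref{lem:transfer} and~\ref{lem:bayes}, every test satisfies
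\[
\gamma\E_0\psi+\sup_{\q\in A_N(\epsilon,p)}\E_\q(1-\psi)\ge\E_0\min(\gamma,L_{\xi,b})\ge\gamma\Phi(-z)+B(z)-C\kappa^2 .
\]
This proves the lower bound in \eqref{eq:roc}. The choice $z=u/2$, for which $\gamma=1$, proves the one in \eqref{eq:main}.

For $p\le2$, the upper bound in \eqref{eq:main} follows from Lemma~\ref{lem:test}(i),(ii) with $z=u/2$. For \eqref{eq:roc} use $(1-C\kappa^2)\psi_z$, whose size is at most $\Phi(-z)$ when $C$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
(a) Consider the game in which the alternative is restricted to mixtures of $\pi_k$, $k\in\Kcal$. The sample space is finite, so there is a saddle point $(\psi,\pi)$, and by averaging we may take $\psi$ permutation invariant. The test $\psi$ is Bayes for $\pi$, the prior $\pi$ charges only minimizers of $\Pi_k$, and the value of the game is $\rho^*(\pi)\le R^*$.

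The risk of $\psi$ against $\pi_{\lfloor N/2\rfloor}$ is at most $R^*$, which equals $\E_0\min(1,L^*)+O(\kappa^2)$ by Theorem~\ref{thm:main} and Lemma~\ref{lem:bayes}. By Lemma~\ref{lem:transfer}, $\psi$ is regular. Lemma~\ref{lem:regular}(iii) now shows that its maximal risk over all of $A_N(\epsilon,p)$ is $\rho^*(\pi)$. Hence $R^*=\rho^*(\pi)$. By Lemma~\ref{lem:regular}(ii), $\Pi_k$ has one minimizer or two adjacent ones, so $\pi$ has the stated form.

Let $\xi$ be the smallest $|\xi_k|$ charged by $\pi$. Evaluating $\psi_{u/2}$ against $\pi$, with Lemma~\ref{lem:test}, \eqref{eq:r} and \eqref{eq:main}, gives $\rho^*(\pi)\le R^*-c\xi^2+C\kappa^2$. Thus $\xi\le C\kappa$.

(b) Let $\psi$ be any permutation-invariant Bayes test for $\pi_k$. For $|j-N/2|\le K+1$, Lemmas~\ref{lem:regular}(ii) and~\ref{lem:slope} give
\begin{align*}
\Pi_j&=f(0)+\frac{u\varphi(u/2)}{N^2}\big\{3ns^3(2j-N)+(2-p)(2j-N)^2+o(1)\big\}\\
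&=\text{const}+\frac{4(2-p)u\varphi(u/2)}{N^2}\big\{(j-k^\circ)^2+o(1)\big\}.
\end{align*}
If $|k-k^\circ|\le\frac12-\frac1K$, then $\Pi_k<\Pi_{k\pm1}$. By Lemma~\ref{lem:regular}(ii),(iii), $\q^{(k)}$ minimizes the power of $\psi$ over $A_N(\epsilon,p)$. The maximal risk of $\psi$ is therefore $\rho^*(\pi_k)$, which proves the first assertion.

If $|k-k^\circ|\ge\frac12+\frac1K$, one of $\Pi_{k\pm1}$ is smaller than $\Pi_k$, so every such $\psi$ has maximal risk above $\rho^*(\pi_k)$. A permutation-invariant minimax test exists by compactness and averaging, and it would be Bayes for $\pi_k$ if $R^*=\rho^*(\pi_k)$. Hence $R^*>\rho^*(\pi_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

The Fourier--Stieltjes transform of $\Ecal$ is $\hat\Ecal(t)=e^{-t^2/2}(1+k_1it+k_3(it)^3/6)$, and $|k_1|,|k_3|\le\ell$. We use part (i) of the following lemma here. The other parts are needed for Lemma~\ref{lem:slope}.

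\begin{lem}\label{lem:fourier}
In the setting of Theorem~\ref{thm:edge}, the following hold with absolute constants.
\begin{enumerate}
\item[(i)] $\int_{|t|\le c/\ell}|\E e^{itU}-\hat\Ecal(t)|\,|t|^{-1}\dd t\le C\ell^2$.
\item[(ii)] If $\mu_i\le2n/N$ and $\sup_v|\E e^{itY_i+ivV_i}|\le\theta\le1$ for all $i$, then $|\E e^{itU}|\le C\theta^{N/8}$.
\item[(iii)] Let $U,U'$ come from two arrays with the same $\ell$, both satisfying $\sum_i\E Y_iV_i=0$ and $\sum_i\E(|Y_i|^5+|V_i|^5)\le\nu$. Suppose that each joint cumulant of $(Y_i,V_i)$ of order three or four, summed over $i$, differs by at most $\nu$ between the arrays. Then $\int_{|t|\le c/\ell}|\E e^{itU}-\E e^{itU'}|\,|t|^{-1}\dd t\le C(\nu+\ell^3)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Part (a) follows from Lemma~\ref{lem:fourier}(i) and Esseen's smoothing inequality \cite[Ch.~V]{Pet}. For (b), take $C_0=1/c$. By Fourier inversion, the difference is at most
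\[
\int|\E e^{itU}\,\E e^{iht\zeta}-\hat\Ecal(t)|\frac{\dd t}{|t|}\le C\ell^2+Ch^2\int|t\hat\Ecal(t)|\dd t\le Ch^2 .
\]
For (c), take $h=C_0\ell$. By (b) and integration by parts, $|\E G(U+h\zeta)-\int G\dd\Ecal|\le C\ell^2\|G'\|_1$. Next,
\[
G(U+y)+G(U-y)-2G(U)=\int(|y|-|U-x|)_+\dd G'(x),
\]
and by (a) the expectation of the integrand is at most $C|y|(|y|+\ell)$. Setting $y=h\zeta$ and using the symmetry of $\zeta$ gives $|\E G(U+h\zeta)-\E G(U)|\le C\ell^2\,\mathrm{TV}(G')$.
\end{proof}

\section{Proof of technical lemmas}\label{sec:tech}

\subsection{Proof of Lemma~\ref{lem:fourier}}

\begin{proof}
Let $\varrho=\sum_i\E Y_iV_i$. Replacing $Y_i$ by $(Y_i-\varrho V_i)/\sqrt{1-\varrho^2}$ multiplies $U$ by $1+O(\ell^2)$, changes $k_1,k_3$ by $O(\ell^2)$, and changes $\ell$ by a bounded factor. So we may assume $\varrho=0$. Write $z=(t,v)$, $Z_i=tY_i+vV_i$, $\phi_i(z)=\E e^{iZ_i}$ and $\Psi=\prod_i\phi_i$. Inversion in the total count gives
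\[
\E e^{itU}=I(t)/I(0),\qquad I(t)=\int_{|v|\le\pi\sqrt n}\Psi(t,v)\dd v .
\]
Since $\E V_i^4=(\mu_i+3\mu_i^2)/n^2$, we have $1/\ell\le\sqrt n$ and $\mu_i\le\ell n$. With $Z_i'$ an independent copy of $Z_i$,
\begin{equation}\label{eq:sym}
1-|\phi_i(z)|^2=\E[1-\cos(Z_i-Z'_i)]\ge\E Z_i^2-\tfrac13\E Z_i^4 .
\end{equation}

\emph{Large $v$.} Split the categories into three blocks, each of total rate at least $n/4$. For a block $A$, let $\Psi_A=\prod_{i\in A}\phi_i$. By Parseval's identity, for every $t$,
\[
\int_{|v|\le\pi\sqrt n}|\Psi_A(t,v)|^2\dd v\le2\pi\sqrt n\sum_j\Pp\Big(\sum_{i\in A}\tO_i=j\Big)^2\le C.
\]
Apply this to two of the blocks. If $A$ is the third, then for any measurable $D\subset[-\pi\sqrt n,\pi\sqrt n]$,
\begin{equation}\label{eq:block}
\int_D|\Psi(t,v)|\dd v\le C\sup_{v\in D}|\Psi_A(t,v)| .
\end{equation}
The inequality $1-\cos(x+y)\ge\frac12(1-\cos y)-\frac12x^2$ gives
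\[
1-|\phi_i(t,v)|^2\ge\tfrac12(1-|\phi_i(0,v)|^2)-t^2\E Y_i^2 .
\]
Also, $|\phi_i(0,v)|^2=\exp\{-2\mu_i(1-\cos(v/\sqrt n))\}$ decreases in $|v|$. Using \eqref{eq:sym} at $(0,1/(4\ell))$, we obtain $|\Psi_A(t,v)|^2\le\exp\{t^2-1/(160\ell^2)\}$ for $|v|\ge1/(4\ell)$. Hence, for $|t|\le1/(20\ell)$, these $v$ contribute $O(e^{-c/\ell^2})$ to $I(t)$.

\emph{Intermediate range.} For $|z|\le1/(2\ell)$, \eqref{eq:sym} and $\sum_i\E Z_i^4\le2\ell^2|z|^4$ give $|\Psi(z)|\le e^{-|z|^2/4}$. Let $I_0(t)$ be the part of $I(t)$ that comes from the square $|t|,|v|\le\ell^{-1/4}$. We have shown that $I(t)=I_0(t)+O(\ell^4)$ for $|t|\le1/(20\ell)$.

\emph{The central square.} Here $|\phi_i-1|\le C\ell|z|^2\le1/2$, so the derivatives of $\log\phi_i$ of order $j$ are at most $C_j\E(|Y_i|^j+|V_i|^j)$. Thus $\Psi=\exp(-|z|^2/2+R(z))$, where
\[
R(z)=\frac{i^3}6\sum_j\E Z_j^3+O(\ell^2|z|^4)
\]
is bounded, and the $t$-derivative of the remainder is $O(\ell^2|z|^3)$. Expand $e^R$ to first order and integrate over $v$. This shows that $I_0-\sqrt{2\pi}\hat\Ecal$ and its derivative are $O(\ell^2e^{-t^2/4})$ for $|t|\le\ell^{-1/4}$. The function $I_0(t)/I_0(0)-\hat\Ecal(t)$ obeys the same bounds and vanishes at $0$, so its absolute value has integral $O(\ell^2)$ against $\dd t/|t|$.

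The error $O(\ell^4)$ contributes $O(\ell^3)$ over $\ell^3\le|t|\le c/\ell$. The range $|t|\le\ell^3$ also contributes $O(\ell^3)$, because $\E|U|\le C$ by Lemma~\ref{lem:halves}. This proves (i).

Under the assumptions of (iii), one more term of the Taylor expansion shows that the difference of the two functions $R$, and its $t$-derivative, are $O(\nu(1+|z|)^5)$. The same argument then applies to the difference of the two ratios $I_0(t)/I_0(0)$. Finally, (ii) follows from \eqref{eq:block} and $I(0)\ge c$, since each block has at least $N/8$ categories.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Let $X_1,\ldots,X_n$ be the individual observations. Then $L_{\xi,b}=\sum_{j=0}^nb^j\Lambda_j(\xi)$, where
\[
\Lambda_j(\xi)=s^j\sum_{|A|=j}\E_\eta\prod_{l\in A}(\eta_{X_l}-\xi).
\]
Each factor is centered under $\Pp_0$. So, with $\eta'$ an independent copy of $\eta$,
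\[
\E_0\Lambda_j(\xi)^2=\binom njs^{2j}\,\E\big(\langle\eta,\eta'\rangle/N-\xi^2\big)^j .
\]
The variable $\langle\eta,\eta'\rangle-N\xi^2$ is four times a centered hypergeometric variable. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, it exceeds $x$ in absolute value with probability at most $2e^{-x^2/(8N)}$. The last expectation is therefore at most $(Cj/N)^{j/2}$, and $(\E_0\Lambda_j^2)^{1/2}\le(Cj^{-1/4})^j$ for $j\ge1$. Summing over $j$ bounds $\E_0L_{\xi,b}^2$.

The expectation of a product of $l$ distinct coordinates of $\eta$ is a polynomial in $\xi$ of degree at most $l$. Hence $\E_0[\psi\Lambda_j(\xi)]$ agrees on $\Xi$ with a polynomial $p_j$ of degree at most $j$. Markov's inequality states that $\|p_j'\|_\infty\le j^2\|p_j\|_\infty$ on $[-1,1]$. Every point of this interval is within $1/N$ of $\Xi$, so for $1\le j\le N^{1/3}$,
\[
\|p_j\|_\infty\le2\max_\Xi|p_j|\le2(Cj^{-1/4})^j,\qquad\|p_j^{(l)}\|_\infty\le2j^{2l}(Cj^{-1/4})^j .
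\]
Take $F=\sum_{j\le N^{1/3}}b^jp_j(\xi)$. The bounds decay faster than any exponential in $j$, which gives both the derivative bounds and the error $O(N^{-3})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bayes}}

\begin{proof}
Let $X\sim\Pois(\lambda)$ and $Z=g(X)-1=\sum_{j\ge1}s^{2j}\Ch_{2j}/(2j)!$. The first term is $u\Ch_2/\sigma$. By orthogonality, $\E Z=0$ and
\[
N\E Z^2=N(\cosh\tau-1)=u^2+O(1/N),\qquad N\E(Z-u\Ch_2/\sigma)^2=O(1/N).
\]
To bound $\E Z^4$, expand the exponential in \eqref{eq:gen} with $m=4$. The quantity $\E Z^4$ is the sum, at $a_j=s$, of the monomials that have positive even degree in each $a_j$. Such a monomial has total degree at least $8$. If it carries the factor $\lambda^l$, then $l\ge2$ and its degree is at least $2l$. There are $11$ sets $A$, so
\[
N\E Z^4\le N\sum_{l\ge2}\frac{(11\lambda)^l}{l!}s^{\max(8,2l)}\le CNs^8(\lambda^2+\lambda^4)\le C\kappa^2 .
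\]
Now \eqref{eq:mom} and \eqref{eq:stab} give $N\E Z^3=u^3\kappa+O(\kappa^2)$.

For $x\le\lambda$ we have $g(x)\ge(1-s^2)^{x/2}\ge e^{-\tau}$, and for $x\ge\lambda$ we have $g(x)\ge\frac12e^{-\tau/2}$. Thus $Z\ge-2/3$, and $W=\log(1+Z)$ satisfies $|W|\le C|Z|$, $|W-Z|\le CZ^2$, $W=Z-Z^2/2+Z^3/3+O(Z^4)$ and $W^2=Z^2-Z^3+O(Z^4)$. Consequently,
\[
m:=N\E W=-\frac{u^2}2+\frac{u^3\kappa}3+O(\kappa^2),\qquad\Vcal:=N\,\mathrm{Var}\,W=u^2-u^3\kappa+O(\kappa^2),
\]
and $Y=(W-\E W)/\sqrt\Vcal$ satisfies $N\E(Y-\Ch_2/\sigma)^2=O(\kappa^2)$. By \eqref{eq:mom} and \eqref{eq:stab}, Theorem~\ref{thm:edge} applies with $\ell=C\kappa$, $k_3=\kappa+O(\kappa^2)$ and $k_1=-1/\sqrt{2N}+O(\kappa^2)$.

By Lemma~\ref{lem:transfer}, $\log L^*=m+\tau/2+O(1/N)+\sqrt\Vcal\,U$ under $\Pp_0$, with a deterministic error term. The second claim follows from Theorem~\ref{thm:edge}(a).

For the first claim use Theorem~\ref{thm:edge}(c). Let $\phi$ be the density of $\mathcal N(-u^2/2,u^2)$ and put $\chi=\phi'+2\phi$. The shifts $\tau/2$ and $uk_1$ cancel up to $O(\kappa^2)$. So the signed density that $\dd\Ecal$ induces for $\log L^*$ is, up to $O(\kappa^2)$ in $L^1$,
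\[
\phi-u^3\kappa\Big(\frac{\phi'}3+\frac{\phi''}2+\frac{\phi'''}6\Big)=\phi-\frac{u^3\kappa}6(\chi''+\chi').
\]
Splitting the integrals at $\log\gamma$ gives $\int\min(\gamma,e^x)\phi(x)\dd x=\gamma\Phi(-z)+\Phi(z-u)$ and
\[
\int\min(\gamma,e^x)(\chi''+\chi')\dd x=-\gamma\chi(\log\gamma)=-\frac{2u-z}{u^2}\varphi(z-u).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
By Chebyshev's inequality, the event $\max_iO_i>n/4$ has probability $1-O(1/n)$ if $\max_iq_i>1/2$, and $O(1/n)$ if $\max_iq_i\le1/8$. It therefore suffices to study $\Pp_\q(T+h\zeta\le z^\circ)$ when $\max_iq_i\le1/2$.

Put $a=2(u-z)$, $Q(d)=(ad^3+d^4)/\sigma^2$, $P(d)=d^2/\sigma+Q(d)$ and $\mu_i=\lambda+d_i$. The identity $e_t(\cdot\,;\lambda)=e^{td_i}e_t(\cdot\,;\mu_i)$ gives the orthogonal expansion
\begin{equation}\label{eq:orth}
w(\tO_i)=\sum_{j=0}^4\frac{P^{(j)}(d_i)}{j!}\Ch_j(\tO_i;\mu_i)=P(d_i)+G_i+\Delta_i,\qquad G_i=\frac{\Ch_2+2d_i\Ch_1}\sigma,
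\end{equation}
where $\Delta_i=\sum_{j\ge1}Q^{(j)}(d_i)\Ch_j/j!$. Let $m$ and $\Vcal$ be the mean and variance of $\sum_iw(\tO_i)$. Then
\[
m=M+aJ+H,\qquad\sum_i\E G_i^2=1+\kappa M+4J,\qquad J^2\le\kappa MH.
\]
Using $D_6\le\sigma^3H^{3/2}$ and $\max_i\mu_i/\sigma\le\kappa+\kappa^{1/2}H^{1/4}$, we also have
\begin{equation}\label{eq:Delta}
\sum_i\E\Delta_i^2\le\frac C{\sigma^4}\sum_i\big\{\mu_i^2+\mu_i^4+(d_i^4+d_i^6)\mu_i\big\}\le C\big\{\kappa^2(1+M+H)+\kappa^{1/2}H(1+H)\big\}.
\end{equation}

\subsubsection*{Distant alternatives}
These bounds give $m\ge(M+H)/2$ and $\Vcal\le2+C\sqrt\kappa(1+M+H)^2$. Suppose that $M+H\ge M_0$ for a large constant $M_0$, and that $h\le1$. By Lemma~\ref{lem:halves} and Chebyshev's inequality, the acceptance probability is at most $C(M_0^{-2}+\sqrt\kappa)$. Fix $M_0\ge401K$ so large that this is at most $\Phi(-2K)/2$ for small $\kappa$. Then (ii) holds for these alternatives.

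\subsubsection*{Moments under the remaining alternatives}
From now on $M+H\le M_0$, which includes the null. Put $\delta=\kappa^2+\kappa^{1/3}H$. Then $|d_i|\le C\sqrt\sigma$ and $\mu_i\le\sigma$, while $J^2$, $\kappa|J|$ and \eqref{eq:Delta} are $O(\delta)$. It follows that
\begin{equation}\label{eq:list}
\sigma^{-3}\big\{(1+\lambda)^2D_2+(1+\lambda)(|D_3|+D_4)+|D_5|\big\}=O(\delta).
\end{equation}
By \eqref{eq:mom},
\begin{align*}
\sum_i\E G_i\Delta_i&=\sigma^{-1}\sum_i\{2d_iQ'(d_i)\mu_i+Q''(d_i)\mu_i^2\}=O(\delta),\\
\sum_i\E G_i^3&=\sigma^{-3}\sum_i\{4\mu_i^2+8\mu_i^3+24(d_i+d_i^2)\mu_i^2+8d_i^3\mu_i\}=\kappa+O(\delta).
\end{align*}
In both lines we substituted $\mu_i=\lambda+d_i$. The terms linear in $d_i$ sum to zero, and all terms of higher degree are covered by \eqref{eq:list}. Thus $\Vcal=1+\kappa M+4J+O(\delta)$. Also,
\[
\sum_i\E G_iV_i^2=\frac{\sigma^2+4D_2}{\sigma n}=\sqrt{2/N}+O(\kappa^2).
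\]
We have $|P'(d_i)|\le C|d_i|/\sigma$, and $|P^{(j)}(d_i)|\le C\sigma^{-j/2}$ for $j\ge2$. By \eqref{eq:mom} and \eqref{eq:orth},
\[
\sum_i\E(G_i^4+\Delta_i^4)\le\frac C{\sigma^4}\sum_i\{d_i^4(\mu_i+\mu_i^2)+\mu_i^2+\mu_i^4\}\le C(\kappa^2+\kappa H^{3/2}).
\]
Finally, $\sum_i\E V_i^4=O(\kappa^2)$ and
\[
\sum_i\E(G_i+\Delta_i)V_i=\frac1{\sqrt n}\sum_i\{d_iP'(d_i)+\lambda Q'(d_i)\}=O\Big(\frac{1+\lambda\sigma^{-1/2}}{\sqrt n}\Big)=O(\kappa).
\]
So Theorem~\ref{thm:edge} applies to $Y_i=(G_i+\Delta_i)/\sqrt\Vcal$ with $\ell=C_1(\kappa+\kappa^{1/2}H^{3/4})$. Since $\ell^2=O(\delta)$, \eqref{eq:stab} gives $k_3=\kappa+O(\delta)$ and $k_1=-1/\sqrt{2N}+O(\delta)$.

\subsubsection*{The acceptance probability}
Take $h=4C_0C_1\kappa$ and $x=(z^\circ-m)/\sqrt\Vcal$. We claim that $\Pp_\q(T+h\zeta\le z^\circ)=\Ecal(x)+O(\delta)$. If $H\le\kappa^{2/3}$, then $h/\sqrt\Vcal\ge C_0\ell$ and Theorem~\ref{thm:edge}(b) applies. Otherwise $\ell\le2C_1\kappa^{1/3}H=O(\delta)$ and Theorem~\ref{thm:edge}(a) suffices. Now
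\[
x=z^\circ-M-aJ-H-(z-M)(\kappa M/2+2J)+O(\delta),
\]
and $\Ecal(x)=\Phi(x-k_1-k_3((z-M)^2-1)/6)+O(\delta)$. Inserting the values of $a$ and $z^\circ$, we obtain
\begin{equation}\label{eq:accept}
\Pp_\q(T+h\zeta\le z^\circ)=\Phi\Big(z-M-H+2(M-u)J+\frac\kappa6M(2M-z)\Big)+O(\kappa^2+\kappa^{1/3}H).
\end{equation}
Setting $M=J=H=0$ proves (i). In (iii) we have $M\le400u$, $H=O(1/N)$ and $J=O(\kappa)$, so \eqref{eq:accept} applies and gives the claim. If $M\ge u$, then since $J=o(1)$ the argument of $\Phi$ is at most
\[
z-u+\frac\kappa6u(2u-z)-\frac{M-u}2-H .
\]
This number lies in a fixed compact set. Hence \eqref{eq:accept} is at most $B(z)-c(M-u+H)+C\kappa^2+C\kappa^{1/3}H$, which proves (ii) for small $\kappa$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
(i) Let $\psi^*=\one\{L^*>1\}$. Condition \eqref{eq:near} says that $\E_0[|L^*-1|\,|\psi-\psi^*|]=O(\kappa^2)$. With the second claim of Lemma~\ref{lem:bayes}, this gives $\E_0|\psi-\psi^*|=O(\kappa)$. The test $\psi_{u/2}$ also satisfies \eqref{eq:near}, by Lemmas~\ref{lem:transfer}--\ref{lem:test}. Hence $\E_0|\psi-\psi_{u/2}|=O(\kappa)$. Now use the Cauchy--Schwarz inequality, $\E_0L_{\xi,b}^2\le C$, and Lemma~\ref{lem:test}(iii).

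(ii) Let $f_0(\xi)=\Phi(ur(\xi)-u/2)$. On $[-\xi_*,\xi_*]$, the first three derivatives of $f-f_0$ are bounded, and by (i) the function itself is $O(\sqrt\kappa)$. Taking second differences with step $\kappa^{1/6}$ gives $f''-f_0''=O(\kappa^{1/6})$. By \eqref{eq:r}, $f_0''(0)=2(2-p)u\varphi(u/2)$, which proves the formula for $f''$. The second differences of $\Pi_k$ are thus at least $c'N^{-2}-O(N^{-3})>0$ on a range $|\xi_k|\le c$. Outside this range, $f_0(\xi_k)-f_0(0)$ is bounded below by a positive constant, so no minimizer lies there.

(iii) We first show that the power is Schur-convex in $\q$; this step is classical \cite{Rin,CS}. If $o_1\ge o_2\ge1$, moving an observation from category $2$ to category $1$ changes $q_1^{o_1}q_2^{o_2}+q_2^{o_1}q_1^{o_2}$ by
\[
(q_1q_2)^{o_2-1}(q_1-q_2)(q_1^{o_1-o_2+1}-q_2^{o_1-o_2+1}),
\]
which is positive for distinct positive $q_1,q_2$. Such a move strictly increases each $L_{\pi_k}$, $k\in\Kcal$. So it cannot decrease $\psi$, however ties are broken. With $O'\sim\mathrm{Mult}(n-1,\q)$ and unit vectors $\mathbf e_i$,
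\[
(\partial_{q_1}-\partial_{q_2})\E_\q\psi=n\,\E[\psi(O'+\mathbf e_1)-\psi(O'+\mathbf e_2)] .
\]
The integrand is antisymmetric in $(O'_1,O'_2)$ and nonnegative when $O'_1\ge O'_2$. Pairing each outcome with its transpose shows that the expectation is nonnegative when $q_1\ge q_2$. This is Schur's criterion. In particular, the power does not increase when a group of coordinates is averaged or when $\q$ is moved toward $\qu$.

Given $\q\in A_N(\epsilon,p)$, average the coordinates above $1/N$, and separately the others, as in \cite{DGPP}. Since $x^p$ is concave, the distance from $\qu$ does not decrease. Moving toward $\qu$, we reach a permutation of some $\q^{(k)}$. If $k\in\Kcal$ we are done.

Suppose that $k/N<x:=(1-\xi_*)/2$, and note that $x\le1/10$. The positive entries of $(Nq^{(k)}_i-1)_i$ sum to at least $Ns/2$, so its $xN$ largest entries sum to at least $(1-x)Ns/2$. Averaging these entries gives a two-level vector with mean square at least $s^2(1-x)/(4x)\ge2s^2$. Moving toward $\qu$ again, we reach a support point of $\pi_{-\xi_*,b}$ with $b^2(1-\xi_*^2)=2$. By (i), the power there is $\Phi(3u/2)+o(1)$, which exceeds $\min_\Kcal\Pi_k=\Phi(u/2)+o(1)$. The case $k/N>1-x$ is the same, using the smallest entries.
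\end{proof}

\subsection{Proof of Lemma~\ref{lem:slope}}

\begin{proof}
Since $ns^3\le K$ and $ns^2\asymp\sqrt N$, we have $s^2=O(1/N)$, $\lambda\ge c\sqrt N$ and $\kappa\asymp\tau\asymp N^{-1/2}$. Let $2\hat s$ be the logarithm of the ratio of the high to the low level of $\q^{(k)}$, so that $\hat s=s(1+O(1/N))$. Put
\[
y(x)=\hat s(x-\lambda),\qquad y_i=y(O_i),\qquad W=\sum_i\log\cosh y_i .
\]
If $|\mu-\lambda|\le\sqrt\lambda$, then $\E|y|^j\le C_jN^{-j/4}$ under $\Pois(\mu)$. We first approximate $\psi$ by a threshold test on $W$, and then compare its power at two opposite perturbations of $\qu$.

\subsubsection*{Reduction to $W$}
Let $l=2k-N=O(1)$. Up to a constant factor, $L_{\pi_k}$ is the average of $\exp(\sum_i\eta_iy_i)$ over the sign vectors with sum $l$. By Fourier inversion, it is a positive constant times $e^WI$, where
\[
I=\sqrt N\int_{-\pi/2}^{\pi/2}e^{-il\vartheta}\prod_j(\cos\vartheta+i\tanh y_j\sin\vartheta)\dd\vartheta .
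\]
Let $A_j=\sum_i\tanh^jy_i$. As $\sum_iy_i=0$, we can write $A_1=\sum_i(\tanh y_i-y_i)$, with summands $O(|y_i|^3)$. The summands of $A_2-2W$ are $O(y_i^4)$. Under the Poisson null these two sums have means $\alpha_1=-n\hat s^3/3+o(1)=O(1)$ and $\alpha_2=O(1)$. By the Marcinkiewicz--Zygmund inequality, their fluctuations are $O(N^{-1/4})$ in each fixed $L^j$. By Lemma~\ref{lem:halves}, the permutation-invariant event
\[
\mathcal G=\big\{\max_i|y_i|\le N^{-0.24},\ \ |A_1-\alpha_1|\le N^{-1/5},\ \ |A_2-2W-\alpha_2|\le N^{-1/5}\big\}
\]
has $\Pp_0(\mathcal G^c)=O(N^{-4})$. By Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality, $\Pp_\q(\mathcal G^c)=O(N^{-2})$ on the support of every $\pi_{\xi,1}$.

On $\mathcal G$, the range $|\vartheta|>\vartheta_0:=N^{-1/2}\log N$ contributes $O(e^{-c\log^2N})$ to $I$. For $|\vartheta|\le\vartheta_0$, the logarithm of the product is $N\log\cos\vartheta+iA_1\vartheta+A_2\vartheta^2/2+O(N^{0.28}|\vartheta|^3)$. Hence $I=\Gamma(A_1,A_2)+O(N^{-6/5})$, where
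\[
\Gamma(x_1,x_2)=\sqrt N\int_{|\vartheta|\le\vartheta_0}\cos((x_1-l)\vartheta)\,e^{x_2\vartheta^2/2}\cos^N\vartheta\dd\vartheta .
\]
For $|x_1|\le C$ and $|x_2|\le N^{0.6}$, we have $\Gamma=\sqrt{2\pi}+o(1)$ and both partial derivatives are $O(1/N)$. So, on $\mathcal G$,
\[
\log L_{\pi_k}=\text{const}+W+\log\Gamma(\alpha_1,2W+\alpha_2)+O(N^{-6/5}),
\]
and the main term has derivative $1+O(1/N)$ in $W\in[0,N^{0.52}]$. Therefore there is a number $w_*$ such that
\begin{equation}\label{eq:sandwich}
\psi=\one\{W>w_*\}\quad\text{on}\quad\mathcal G\cap\{|W-w_*|>CN^{-6/5}\}.
\end{equation}

\subsubsection*{Moments under opposite perturbations}
Fix $\xi\in\Xi$ with $|\xi|\le N^{-1/15}$ and a sign vector $\eta$ with mean $\xi$. Let $d_i=\lambda s(\eta_i-\xi)$. The subscripts $\pm$ refer to the rates $\lambda\pm d_i$, which correspond to support points of $\pi_{\pm\xi,1}$. Here
\[
J=D_3/\sigma^2=-\lambda s^3\xi(1-\xi^2)=O(|\xi|/N).
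\]
After subtracting a constant from $W$ and $w_*$, we may write $W=\sum_i\hat w(O_i)$, where
\[
\hat w=\tfrac12\hat s^2\Ch_2(\cdot\,;\lambda)+\tilde w,\qquad\tilde w=\log\cosh y-y^2/2 .
\]
The functions $\sqrt N\hat s^2\Ch_2$, $N\tilde w$ and $(x-\lambda)/\sqrt\lambda$ are bounded by a fixed polynomial in $|x-\lambda|/\sqrt\lambda$. For any such function $\chi$ and $X\sim\Pois(\mu)$,
\[
|\partial_\mu^j\E\chi(X)|=\mu^{-j}|\E[\chi(X)\Ch_j(X;\mu)]|\le C_j\lambda^{-j/2}\qquad\text{if }|\mu-\lambda|\le\sqrt\lambda .
\]
So any joint cumulant $\mathsf k(e)$ of these functions under $\Pois(\lambda+e\sqrt\lambda)$ has bounded derivatives for $|e|\le1$. The numbers $e_i=d_i/\sqrt\lambda$ are $O(N^{-1/4})$ and sum to zero. Taylor's formula gives
\begin{equation}\label{eq:odd}
\sum_i\{\mathsf k(e_i)-\mathsf k(-e_i)\}=O(N^{1/4}).
\end{equation}
Let $m_\pm$ and $\Vcal_\pm$ be the mean and variance of $\sum_i\hat w(\tO_i)$, and let $\varrho_\pm$ be its covariance with $\sum_iV_i$. The quadratic part has variance $\frac14\hat s^4\sigma^2(1+\kappa M\pm4J)$ and covariance $\hat s^2D_2/\sqrt n$. Applying \eqref{eq:odd} to the terms that involve $\tilde w$, we get $\varrho_\pm=O(N^{-1/2})$, $\varrho_+-\varrho_-=O(N^{-5/4})$, and, with $\varsigma_\pm^2=\Vcal_\pm-\varrho_\pm^2$,
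\begin{equation}\label{eq:vodd}
\varsigma_\pm^2=u^2+O(N^{-1/2}),\qquad\varsigma_+^2-\varsigma_-^2=8u^2J+O(N^{-5/4}).
\end{equation}

The quadratic part has the same mean under both signs. For the other part write $\tilde w=-y^4/12+c_6y^6+c_8y^8+O(y^{10})$. The remainder contributes $O(N^{-3/2})$ to $m_\pm$. For $X\sim\Pois(\lambda+d)$, $\E(X-\lambda)^{2j}$ is a combination of monomials $d^{a}\lambda^{a'}$ with $a+2a'\le2j$. Only those with odd $a\ge3$ contribute to $m_+-m_-$, and they are at most $|d|^3\lambda^{j-2}$ in absolute value. For $j=3,4$ the contribution is $O(\tau s^4\sum_i|d_i|^3)=O(N^{-3/2})$. For $j=2$ the only such term is $6d^3$. Hence
\begin{equation}\label{eq:modd}
m_+-m_-=-\hat s^4D_3+O(N^{-3/2})=-4u^2J+O(N^{-3/2}).
\end{equation}

Let $U_\pm=(W-m_\pm)/\varsigma_\pm$, under the respective multinomial laws. These variables arise from the arrays $Y_i=(\hat w(\tO_i)-\E\hat w(\tO_i)-\varrho_\pm V_i)/\varsigma_\pm$. By \eqref{eq:odd} and \eqref{eq:vodd}, the assumptions of Lemma~\ref{lem:fourier}(iii) hold with $\ell=CN^{-1/2}$ and $\nu=CN^{-5/4}$.

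\subsubsection*{High frequencies}
We claim that
\begin{equation}\label{eq:cramer}
|\E e^{itU_\pm}|\le Ce^{-cN}\qquad\text{for }c\sqrt N\le|t|\le N^{3/2}.
\end{equation}
As a function of the count, $tY_i+vV_i$ is $\Theta(x)=t'\log\cosh y(x)+(\text{an affine function})$, with $|t'|\asymp|t|$. Take $j=2$ if $|t'|\hat s^2\le1$, and $j=4$ otherwise; in the second case $|t'|\ge cN$. In both cases $|t'|\hat s^j\le1$ and $|t'|(\hat s\sqrt\lambda)^j\ge c$. So there is an integer $1\le a\le\sqrt\lambda$ with $c\le|t'|(a\hat s)^j\le1$.

Near $0$, the $j$th derivative of $\log\cosh$ has modulus in $[1/2,5/2]$. Thus, for each integer $x$ with $|x-\lambda|\le\sqrt\lambda$, the $j$th difference of $\Theta$ along $x,x+a,\ldots,x+ja$ has modulus in $[c,5/2]$. For any real $\vartheta$, each of these progressions must contain a point where $\Theta-\vartheta$ is at distance at least $c'$ from $2\pi\mathbb Z$. A point lies in at most five progressions, so there are at least $\sqrt\lambda/5$ such points. Each has Poisson probability at least $c/\sqrt\lambda$. Hence $\E\cos(\Theta-\vartheta)\le1-c$ for all $\vartheta$ and $v$, and Lemma~\ref{lem:fourier}(ii) gives \eqref{eq:cramer}.

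\subsubsection*{Combining the estimates}
Let $\Phi_\pm$ be the distribution function of $U_\pm+N^{-3/2}\zeta$. By Fourier inversion, Lemma~\ref{lem:fourier}(i),(iii) and \eqref{eq:cramer}, uniformly on the line,
\[
\Phi_+-\Phi_-=O(N^{-5/4}),\qquad\Phi_\pm=\Phi+O(N^{-1/2}),\qquad\Phi_\pm'=\varphi+O(N^{-1/2}).
\]
The density bound implies $\Pp(|U_\pm-x|\le y)\le C(y+N^{-3/2})$ for all $x$ and $y\ge0$, and so $\Pp(U_\pm\le x)=\Phi_\pm(x)+O(N^{-3/2})$. With $x_\pm=(w_*-m_\pm)/\varsigma_\pm$, \eqref{eq:sandwich} now gives
\[
F(\pm\xi,1)=1-\Phi_+(x_\pm)+O(N^{-6/5}).
\]
Comparison with Lemma~\ref{lem:regular}(i) shows that $x_\pm=-u/2+O(\xi^2+N^{-1/4})$. By \eqref{eq:vodd} and \eqref{eq:modd},
\[
x_--x_+=\frac{m_+-m_-}{\varsigma_-}+x_+\Big(\frac{\varsigma_+}{\varsigma_-}-1\Big)=-4uJ-2uJ+O(N^{-6/5}).
\]
Therefore the function
\[
\Omega(\xi)=F(\xi,1)-F(-\xi,1)-6u\varphi(u/2)\lambda s^3\xi
\]
is $O(N^{-6/5})$ at the points of $\Xi$ with $|\xi|\le N^{-1/15}$. Its thirteenth derivative is bounded, by Lemma~\ref{lem:smooth}. Interpolate it at thirteen equally spaced points of $\Xi$ around $0$, with spacing $\Delta\asymp N^{-1/10}$. This gives $\Omega'(0)=O(N^{-6/5}/\Delta+\Delta^{12})=O(N^{-11/10})$. Since $b(0)=1$ and $b'(0)=0$, we have $f'(0)=\partial_\xi F(0,1)$, and the lemma follows.
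\end{proof}

\end{document}
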